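# FINITE-TIME STATIONARITY FOR BILEVEL OPTIMIZATION WITH A NONSMOOTH CONVEX LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bilevel problem with a jointly convex lower level can be attacked by solving a sequence of convex programs. We determine how many are needed to reach a point where no feasible direction lowers the objective at a rate above $\epsilon$. For a general nonsmooth lower level, no finite bound appears to have been known. With a fixed number $d$ of upper-level variables, lower-level tolerance $\delta$ and a convex upper level, the answer is $\tilde\Theta((\delta\epsilon)^{-(d-1)/2})$. A smooth nonconvex upper level costs at most a further factor $O(\epsilon^{-2})$. The upper bound comes from a cutting-plane method in the space of subgradients, which finds $\epsilon$-directionally stationary points of differences of Lipschitz convex functions. We also show that even approximate KKT points can require $2^{\Omega(\sqrt d)}$ convex programs.

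***Index Terms*—** Bilevel optimization, difference-of-convex, directional stationarity, oracle complexity

## 1. INTRODUCTION

This paper studies the problem

$$\min_{x\in C,\;y} f(x,y)\quad\text{s.t.}\quad y\in\arg\min_{y'\in U(x)}g(x,y'),\tag{1}$$

where $C\subseteq\mathbb R^d$ is convex, $U(x)=\{y:u(x,y)\le0\}$, and $g,u$ are convex in $z=(x,y)$ but need not be differentiable. The value function $v(x)=\min_{y\in U(x)}g(x,y)$ is then convex. With $\mathcal Z=\{z:x\in C,\ y\in U(x)\}$, the formulation used in [1, 2, 3] is

$$\min_{z\in\mathcal F}f(z),\qquad \mathcal F=\{z\in\mathcal Z: g(z)-v(x)\le\delta\}.\tag{2}$$

It equals (1) when $\delta=0$. A typical application is tuning a few regularization parameters of a large nonsmooth model.

Shen, Paternain, Liu, Kompella and Chen [1] solve (2) by a convex-concave procedure, CCCP-BO, which projects gradient steps onto convex subsets of $\mathcal F$. They show that a scaled step has norm at most $\epsilon$ within $O(\epsilon^{-2})$ iterations, with no smoothness assumption on the lower level.

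A short step does not imply stationarity, however. For $f=x$ and $g=(x^2+y^2)/2$, their convex subsets are discs of radius $\sqrt{2\delta}$. Every step is short, although $f$ decreases at unit rate along $\mathcal F$.

We ask for stationarity itself. Call $\bar z\in\mathcal F$ **$\epsilon$-stationary** if

$$f(z)\ge f(\bar z)-\epsilon\|z-\bar z\|-o(\|z-\bar z\|)\quad\text{for }z\in\mathcal F.\tag{3}$$

For $\epsilon=0$ this is B-stationarity. It is not obvious that any finite number of convex programs suffices. The points satisfying (3) may lie exactly on a kink, so even a sequence converging to a global minimizer may never contain one.

### 1.1. Related works

**Bilevel methods.** The difference-of-convex (DC) methods in [2, 3] approach KKT points asymptotically. Rates are known for weak KKT points of smooth-plus-proximable problems [4] and for KKT points of a smooth Moreau-gap relaxation [5]. Finding a local minimizer of a linear bilevel problem is NP-hard [6], but takes polynomial time with one upper-level variable [7].

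**DC programming.** Pang, Razaviyayn and Alvarado [8] obtain directional stationarity in the limit when the subtracted function is a maximum of finitely many smooth pieces. A value function need not have this form. Rates for nonsmooth convex-concave procedures bound a linearization gap instead [9].

**Nonsmooth complexity.** For Lipschitz functions, no finite number of subgradient queries guarantees an $\epsilon$-stationary point [10]. Even getting close to one takes exponentially many queries in high dimension [11]. This literature therefore uses weaker targets, such as Goldstein stationarity.

**Low dimension.** The closest algorithms are the trapping methods for smooth functions [12, 13, 14], which attain the rate $\epsilon^{-1/2}$ in the plane. They stop when the trap is small relative to the smoothness constant. We borrow their traps, together with Ekeland's perturbation [15] and Dudley's net [16]. Without smoothness no trap is small enough, and our main new idea is to shrink the set of subgradients on the trap instead.

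### 1.2. Our contribution

**C1) Stationarity in finite time.** We find a $\sigma$-directionally stationary point of a difference of $1$-Lipschitz convex functions with $\tilde O(\sigma^{-(d-1)/2})$ convex programs (Theorem 4.5). This gives (3) for problem (2), with no dependence on the smoothness or dimension of the lower level (Theorem 4.6).

**C2) A matching lower bound.** The exponent $(d-1)/2$ is optimal in both $\delta$ and $\epsilon$, even for randomized methods (Theorem 5.1). Thus the $\delta$-free rate of [1] is attainable for (3), up to logarithms, exactly when $d=1$.

**C3) KKT points are also hard in high dimension.** Approximate KKT points can require $2^{\Omega(\sqrt d)}$ convex programs at inverse-polynomial accuracy (Theorem 5.2).

## 2. PRELIMINARY

Norms are Euclidean, $B(a,s)$ is a closed ball, and $F'(x;h)$ is a directional derivative. Constants in $O_d(\cdot)$ depend only on $d$. A point $z_1\in\mathcal F$ is given.

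**Assumption 1.** *The set $\mathcal Z$ is compact and convex with diameter at most $D$, and $g$ is convex and continuous on it. For $x\in C$, $U(x)$ is nonempty. The function $v$ is $G$-Lipschitz on $C$.*

Compactness and the Lipschitz bound are additional to the assumptions of [1].

Let $S(x)=\{y:(x,y)\in\mathcal F\}$, and let $\Gamma>0$ satisfy

$$\operatorname{dist}(y,S(x))\le\Gamma\,[g(z)-v(x)-\delta]_+\quad\text{on }\mathcal Z.\tag{4}$$

For $\delta>0$, the choice $\Gamma=D/\delta$ always works. Indeed, if the bracket equals $r$, moving $y$ a fraction $r/(r+\delta)$ of the way to a lower-level solution reaches $S(x)$. For $\delta=0$, a finite $\Gamma$ exists when $g$ and $u$ are polyhedral, by Hoffman's error bound [17].

A **convex solve** returns an exact minimizer of

$$\min\ \Psi\big(x,y_1,\dots,y_m,\,g(x,y_1),\dots,g(x,y_m)\big)\quad\text{s.t. }(x,y_i)\in\mathcal Z,\tag{5}$$

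the values $g(x,y_i)$ there, and some subgradient of $v$ at that $x$. If there is no feasible point, it reports this. The method chooses $\Psi$, which may be any closed convex extended-valued function with closed domain that is nondecreasing in its last $m$ arguments. Each iteration of CCCP-BO consists of two convex solves.

We use two classical geometric facts.

**Proposition 2.1** ([18, 19])**.** *Let $\Xi\subset\mathbb R^k$ be a convex body with centroid $\xi$. Every closed halfspace containing $\xi$ contains at least a third of its volume. If $\Xi$ has width at least $\omega$ in every direction, then $B(\xi,\omega/(k+1))\subseteq\Xi$.*

**Proposition 2.2.** *A cap of angular radius $\vartheta\le\pi/2$ covers at most a fraction $\frac12\sin^{k-1}\vartheta$ of the unit sphere in $\mathbb R^k$.*

The second holds because the convex hull of the cap lies in a half-ball of radius $\sin\vartheta$ with the same base.

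## 3. A CUTTING-PLANE CONVEX-CONCAVE PROCEDURE

We first reduce (2) to a DC problem in $\mathbb R^d$ and then describe the method.

### 3.1. Reduction to the upper-level variables

Suppose for now that $f$ is convex and $\ell$-Lipschitz on $\mathcal Z$. Put $\lambda=\ell\Gamma$ and define

$$\phi(x)=\min_{y\in S(x)}f(x,y),$$

$$P_0(x)=\min_{y,y'\in U(x)}\ f(x,y)+\lambda\max\{g(x,y)-\delta,\ g(x,y')\}.$$

The function $P_0$ is convex. By (4),

$$P_0(x)-\lambda v(x)=\min_{y\in U(x)}\big\{f(z)+\lambda[g(z)-v(x)-\delta]_+\big\}=\phi(x).$$

With $\Lambda=2\lambda G$, extend the two convex parts to $\mathbb R^d$ by

$$P(w)=\min_{x\in C}\Big\{\frac{P_0(x)}\Lambda+\|w-x\|\Big\},\qquad V(w)=\min_{x\in C}\Big\{\frac{v(x)}{2G}+\frac{\|w-x\|}2\Big\}.$$

They are convex, with Lipschitz constants $1$ and $1/2$. Minimizing either one plus a known finite convex function over a known compact convex set takes one convex solve. Let $F=P-V$.

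**Lemma 3.1.** *We have $\Lambda F\le\phi$ on $C$, and $F>F(x_1)$ on the boundary of $B(x_1,R)$ for $R=2D+2\ell D/\Lambda$. If $F'(w;h)\ge-\|h\|/4$ for all $h$, then $w\in C$ and $\Lambda F(w)=\phi(w)$.*

*Proof.* On $C$ we have $V=\lambda v/\Lambda$ and $P\le P_0/\Lambda$, which gives the first claim. Let $x$ attain the minimum defining $P(w)$. Then $F(w)\ge\phi(x)/\Lambda+\|w-x\|/2$. The second claim follows because $\phi$ varies by at most $\ell D$. Finally, if $w\ne x$, then $P$ decreases at unit rate from $w$ toward $x$, so $F$ decreases at rate at least $1/2$. This proves the last claim. □

### 3.2. Algorithm development

The method applies to any convex $1$-Lipschitz $P,V$ such that $F=P-V$ exceeds $F(x_1)$ on the boundary of a given ball $B(x_1,R)$. For a target $\sigma\in(0,1/4]$, set

$$\omega=\frac{\sigma}{3\sqrt d},\quad \theta=\frac{\omega}{4d(d+1)},\quad K=\lceil c_d\log^2(1/\sigma)\rceil,\quad \kappa=\frac\omega K,\quad \eta=\frac\kappa5,$$

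where $c_d$ is sufficiently large.

The method maintains an affine subspace $A$ with direction space $E$, a compact convex **trap** $T\subset A$, a point $x\in T$, and a function

$$\Phi=F+\kappa\sum_j\|\cdot-x^{(j)}\|.$$

The sum is initially empty. With boundaries taken relative to $A$, the invariant is

$$\Phi(w)>\Phi(x)\quad\text{for all }w\in\partial T.\tag{6}$$

**Minorants.** Fix an anchor $a\in T$. Let $\mathcal N$ be a $\sqrt\eta$-net of the sphere of radius $2$ in $E$, of size $O_d(\eta^{-(d-1)/2})$. For $p\in\mathcal N$ and $\rho\ge0$, define

$$\nu(p,\rho)=\min_{w\in T}\ V(w)-\langle p,w-a\rangle+\rho\|w-a\|,$$

$$W_{p,\rho}(w)=\nu(p,\rho)+\langle p,w-a\rangle-\rho\|w-a\|.$$

Each $W_{p,\rho}$ is concave and lies below $V$ on $T$. Let $s(p,\rho)$ be the distance from $a$ to the returned minimizer.

Let $\rho$ run through $0,\eta,2\eta,\dots$ up to the first value above $3$. The numbers $s(p,\rho)$ form a table with one row for each $p$. Each row is nonincreasing. It ends in $0$ because $V-\langle p,\cdot\rangle$ is $3$-Lipschitz. A table always refers to the trap at the time of its creation, and its entries are computed only on demand.

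For $s\ge0$, let $\rho_p(s)$ be the least grid value with $s(p,\rho)\le s$, and put

$$\mathcal W(a,s)=\{W_{p,\rho_p(s)}:p\in\mathcal N\}.$$

Bisection finds this family with $O(\log(1/\eta))$ solves per row.

**STEP$(\mathcal W)$.** For each $W\in\mathcal W$, minimize the convex function $\Phi+V-W$ over $T$. Replace $x$ by the point with the least $\Phi$ among these minimizers and $x$ itself. Then add $\kappa\|\cdot-x\|$ to $\Phi$.

**HALVE.** Let $r=\operatorname{diam}T$ and choose an $r/8$-net in $T$ of size $O_d(1)$. Take one STEP with the union of $\mathcal W(a,r/4)$ over the net points $a$. Intersect $T$ with $B(a,r/4)$ for the net point nearest to the new $x$.

**SEPARATE$(a)$.** If $\Phi(a)<\Phi(x)$, first set $x=a$. Write the distinct values in the table of $a$ as $0=s_0<\dots<s_j$, and put $s_{j+1}=\infty$. The family $\mathcal W(a,s)$ is constant on each cell $[s_i,s_{i+1})$.

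Search these cells, choosing probes as in Lemma 4.3. To probe cell $i$, take a STEP with its family and set $t=2\|x-a\|$.

- If $t<s_i$, intersect $T$ with $B(a,s_i)$ and keep only the lower cells.
- If $t\ge s_{i+1}$, keep only the higher cells.
- If $t$ lies in the cell and $t>0$, intersect $T$ with $B(a,t)$ and end the search.
- If $t$ lies in the cell and $t=0$, stop the whole algorithm and return $x$.

When the search ends or no cells remain, call HALVE $\lceil\log_2(12/(\kappa\theta))\rceil$ times.

**Algorithm 1** Cutting-plane convex-concave procedure

```
Set A = R^d, T = B(x_1,R), x = x_1, Φ = F.
while dim A ≥ 1 do
    Let Ξ be the unit ball of E.
    while Ξ has width > ω in every direction of E do
        Let ξ be the centroid of Ξ.
        Let a minimize P − <ξ,·> over T, and call SEPARATE(a).
        Ξ ← {ζ ∈ Ξ : <ζ − ξ, x − a> ≥ −2θ‖x − a‖}.
    end while
    Pick a unit e ∈ E along which Ξ has width ≤ ω.
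    A ← {w ∈ A : <w − x, e> = 0},  T ← T ∩ A.
end while
return x
```

Nets, centroids and widths involve only explicitly known sets, so they require no solves.

## 4. CONVERGENCE ANALYSIS THROUGH THE LENS OF CUTTING PLANES

The lemmas below concern the first $K$ STEPs, during which $\Phi-F$ is $\omega$-Lipschitz and $\Phi$ is $3$-Lipschitz. We will see that the algorithm stops within this budget. We begin by showing that $\mathcal W(a,s)$ is accurate on a whole sphere.

**Lemma 4.1.** *If $w\in T$ and $\|w-a\|=s>0$, then some $W\in\mathcal W(a,s)$ satisfies $W(w)\ge V(w)-2\eta s$.*

*Proof.* Let $n=(w-a)/s$, and let $\zeta\in E$ be a subgradient of $V|_A$ at $w$. Since $\|\zeta\|\le1$, we have $\|\zeta+rn\|=2$ for some $r\ge1$. Choose $p\in\mathcal N$ within $\sqrt\eta$ of $\zeta+rn$, and put $\rho^*=\|p-\zeta\|$.

The component of $p-\zeta$ along $n$ is at least $1/2$, and its orthogonal component has squared norm at most $\eta$. Hence $\rho^*-\langle p-\zeta,n\rangle\le\eta$. The subgradient inequality gives $\nu(p,\rho^*)\ge V(w)-\langle\zeta,w-a\rangle$. Therefore

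$$W_{p,\rho^*}(w)\ge V(w)-\eta s.\tag{7}$$

Put $\mu(\rho)=\nu(p,\rho)-\rho s$. Inserting the minimizer for a grid value $\rho$ into the program for $\rho'$ gives

$$\mu(\rho')\le\mu(\rho)+(\rho'-\rho)\big(s(p,\rho)-s\big).\tag{8}$$

Take $\rho=\rho_p(s)$. The last factor in (8) lies in $[-s,0]$, so $\mu(\rho')\le\mu(\rho)+\eta s$ whenever $\rho'\ge\rho-\eta$. If $0\le\rho'<\rho-\eta$, then $s(p,\rho-\eta)>s$, and (8) at $\rho-\eta$ gives $\mu(\rho')\le\mu(\rho-\eta)$.

In either case $\mu(\rho^*)\le\mu(\rho)+\eta s$. Combining this with (7) proves the lemma. □

**Lemma 4.2.** *After a STEP whose family contains $\mathcal W(a,s)$, with $s>0$,*

$$\Phi(w)-\Phi(x)\ge\kappa\|w-x\|-2\eta s\quad\text{for }w\in T,\ \|w-a\|=s.\tag{9}$$

*The algorithm preserves (6), and HALVE at least halves $\operatorname{diam}T$.*

*Proof.* Let $W$ be as in Lemma 4.1, and let $w'$ minimize $\Phi+V-W$ over $T$. Before $\Phi$ is updated,

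$$\Phi(w')\le(\Phi+V-W)(w')\le\Phi(w)+2\eta s.$$

The new $x$ is at least as good as $w'$. Adding $\kappa\|\cdot-x\|$ gives (9).

Throughout the run, $\Phi$ only increases pointwise, while the number $\Phi(x)$ never increases. So (6) persists at old boundary points. We intersect $T$ with $B(a,s)$ only when $\|x-a\|\le s/2$. The right side of (9) is then at least $\eta s/2>0$, which gives (6) at the new boundary points. Slicing $T$ through $x$ creates no new relative boundary points.

Finally, HALVE leaves $T$ inside a ball of radius $r/4$. □

The next lemma lets the method pass over arbitrarily many length scales at bounded cost.

**Lemma 4.3.** *SEPARATE$(a)$ can be run in $O_d(\log(1/\eta))$ STEPs, each costing $O_d(\eta^{-(d-1)/2}\log(1/\eta))$ solves. It either returns a local minimizer of $\Phi$ on $A$, or ends with*

$$x\ne a,\qquad\operatorname{diam}T\le\theta\|x-a\|.\tag{10}$$

*Proof.* Call a table entry live if its value is the left endpoint of a remaining cell. The live entries of each row are consecutive. Read a middle live entry from each row that has one. Take the median of these values, weighted by the number of live entries in each row, and probe the cell starting there.

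At least a quarter of the live entries are at most this value, and at least a quarter are at least this value. Each probe therefore discards a quarter of them, so there are $O(\log(|\mathcal N|/\eta))$ probes. Bisection in each row finds the family, the right endpoint of the cell and the new live range. Adding the HALVE calls gives the stated cost.

Suppose the algorithm stops. Then $x=a$ and (9) holds for every $s\in(0,s_1)$. Since $\kappa>2\eta$ and $x$ is interior to $T$ by (6), $x$ is a local minimizer of $\Phi$ on $A$.

Otherwise there is $b>0$ such that $T\subseteq B(a,b)$ and some probe produced $\|x-a\|\ge b/2$. If the search ended inside a cell, take $b=t$. If it ran out of cells, then two adjacent cells pointed toward each other, because the lowest cell cannot point down and the highest cannot point up. In that case take their common endpoint.

We have $\Phi(a)\ge\Phi(x)$ from the start of the search. The probe just identified raises $\Phi(a)-\Phi(x)$ to at least $\kappa b/2$, and this difference never decreases. Since $\Phi$ is $3$-Lipschitz, $\|x-a\|\ge\kappa b/6$ from then on. The HALVE calls reduce $\operatorname{diam}T$ from at most $2b$ to at most $\theta\kappa b/6$, which proves (10). □

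By (10), all points of the trap lie in nearly the same direction from $a$. Convexity turns this into a linear cut on subgradients.

**Lemma 4.4.** *The set $\Xi$ contains every subgradient of $P|_A$ at every point of $T$. For each $A$, the inner loop runs $O_d(\log(1/\omega))$ times.*

*Proof.* The first claim holds initially because $P$ is $1$-Lipschitz. Let $\zeta$ be a subgradient at a point $w$ of the trap after SEPARATE. By the choice of $a$,

$$\langle\xi,w-a\rangle\le P(w)-P(a)\le\langle\zeta,w-a\rangle.$$

Since $\|\zeta-\xi\|\le2$, (10) gives $\langle\zeta-\xi,x-a\rangle\ge-2\theta\|x-a\|$. Thus the cut keeps $\zeta$.

Let $n=(x-a)/\|x-a\|$. By Proposition 2.1, the point $\xi-\omega n/(d+1)$ lies in $\Xi$. Shrink $\{\zeta\in\Xi:\langle\zeta-\xi,n\rangle\le0\}$ toward this point by the factor $1-1/(2d)$. The image lies in $\Xi$ and satisfies $\langle\zeta-\xi,n\rangle\le-2\theta$.

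The cut therefore removes at least a fraction $\frac13(1-\frac1{2d})^d\ge\frac16$ of the volume. While the loop continues, $\Xi$ contains a ball of radius $\omega/(d+1)$. This bounds the number of cuts. □

**Theorem 4.5.** *Let $P,V$ be convex and $1$-Lipschitz on $\mathbb R^d$, and let $F=P-V$ exceed $F(x_1)$ on the boundary of $B(x_1,R)$. After*

$$O_d\big(\sigma^{-(d-1)/2}\log^{d+2}(1/\sigma)\big)$$

*convex solves, Algorithm 1 returns $\bar x$ with $F(\bar x)\le F(x_1)$ and*

$$F'(\bar x;h)\ge-\sigma\|h\|\quad\text{for all }h\in\mathbb R^d.$$

*Equivalently, $\partial V(\bar x)\subseteq\partial P(\bar x)+B(0,\sigma)$.*

*Proof.* By Lemmas 4.3 and 4.4, the number of STEPs is $O_d(\log(1/\sigma)\log(K/\sigma))$. This is at most $K$ when $c_d$ is large. Multiplying by the cost of a STEP and using $1/\eta=O_d(\sigma^{-1}\log^2(1/\sigma))$ gives the count.

By the monotonicity in the proof of Lemma 4.2, every earlier state $(\Phi,x)$ satisfies $\Phi(\bar x)\le\Phi(x)$. In particular, $F(\bar x)\le F(x_1)$.

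Consider the state at which a direction $e$ was removed. The point $\bar x$ lies in that trap, and by (6) it is interior. Choose $r>0$ with $\bar x+re\in\partial T$. By Lemma 4.4, all one-sided slopes of $P$ along the chord of $T$ through $\bar x$ in direction $e$ lie in an interval of length $\omega$. Hence

$$P(\bar x+re)-P(\bar x)\le r\big(\omega-P'(\bar x;-e)\big).$$

Using (6), the convexity of $V$ and the Lipschitz bound on $\Phi-F$, we obtain

$$0<\Phi(\bar x+re)-\Phi(\bar x)\le r\big(2\omega-P'(\bar x;-e)-V'(\bar x;e)\big).$$

The same argument applies to $-e$. Thus every multiple $h$ of a removed direction satisfies

$$P'(\bar x;-h)+V'(\bar x;h)\le2\omega\|h\|.\tag{11}$$

Now write any $h$ as an orthogonal sum $h_0+\sum_{i\ge1}h_i$, with $h_0$ in the final space $E$ and each $h_i$ along a removed direction. Either $h_0=0$, or $\bar x$ locally minimizes the final $\Phi$ on $A$. In both cases $F'(\bar x;h_0)\ge-\omega\|h_0\|$.

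Directional derivatives of convex functions are sublinear. So (11) gives

$$F'(\bar x;h)\ge F'(\bar x;h_0)-\sum_{i\ge1}\big[P'(\bar x;-h_i)+V'(\bar x;h_i)\big]\ge-2\omega\sqrt d\,\|h\|.$$

Since $2\omega\sqrt d\le\sigma$, the proof is complete. □

We now return to the bilevel problem. Write

$$N(\ell)=Q^{(d-1)/2}\log^{d+2}Q,\qquad Q=4+\ell\,\Gamma G/\epsilon,$$

and recall that $\Gamma=D/\delta$ is admissible whenever $\delta>0$.

**Theorem 4.6.** *Let Assumption 1 and (4) hold, with $\delta\ge0$.*

*(a) If $f$ is convex and $\ell$-Lipschitz on $\mathcal Z$, then $O_d(N(\ell))$ convex solves yield an $\epsilon$-stationary $\bar z\in\mathcal F$ with $f(\bar z)\le f(z_1)$.*

*(b) Let $f$ be $L$-smooth with $\|\nabla f\|\le\ell$ on $\mathcal Z$, and put $\Delta=f(z_1)-\min_{\mathcal F}f$. The same conclusion holds after $O(1+L\Delta/\epsilon^2)$ gradients of $f$ and*

$$O_d\big((1+L\Delta/\epsilon^2)\,N(\ell+2LD)\big)$$

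*convex solves.*

*Proof.* (a) Apply Theorem 4.5 to the functions of Section 3.1 with $\sigma=\min\{\epsilon/\Lambda,1/4\}$. By Lemma 3.1, $\bar x\in C$ and $\phi(\bar x)=\Lambda F(\bar x)\le f(z_1)$. Two more solves give $\bar y\in S(\bar x)$ attaining $\phi(\bar x)$.

Since $F$ is Lipschitz, its directional expansion at $\bar x$ is uniform over unit directions. Hence, for $z\in\mathcal F$,

$$f(z)\ge\phi(x)\ge\Lambda F(x)\ge f(\bar z)-\epsilon\|x-\bar x\|-o(\|x-\bar x\|).$$

(b) As in [1], replace $f$ by the convex model

$$f_k(z)=\langle\nabla f(z_k),z-z_k\rangle+L\|z-z_k\|^2.$$

Part (a), started at $z_k$, gives an $\epsilon/2$-stationary point $z_{k+1}$ of $f_k$ with $f_k(z_{k+1})\le0$. By smoothness,

$$f(z_{k+1})\le f(z_k)-\tfrac L2\|z_{k+1}-z_k\|^2.$$

Within $1+72L\Delta/\epsilon^2$ iterations, some step has length at most $\epsilon/(6L)$. For that step, $\|\nabla f(z_{k+1})-\nabla f_k(z_{k+1})\|\le\epsilon/2$. So $z_{k+1}$ satisfies (3). □

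For polyhedral lower levels, the theorem applies with $\delta=0$, that is, to problem (1) itself.

## 5. LOWER BOUNDS ON SYNTHETIC PROBLEMS

Both constructions use the following solver. It subtracts a common amount $s\ge0$ from the $g$-arguments in (5). Among points where $\Psi$ is finite, it minimizes the key

$$\big(s,\ \Psi,\ \|(x,y_1,\dots,y_m)\|^2\big)$$

lexicographically. This solves (5) whenever (5) is feasible, and otherwise gives the method extra information. The answer is unique, and by convexity a local minimizer of the key is global. Whether some $s$ makes $\Psi$ finite does not depend on $g$, so we ignore programs for which none does.

### 5.1. Optimality of the exponent

We hide a narrow cone of descent directions, in the spirit of [11].

**Theorem 5.1.** *Let $d\ge2$, $\delta\in(0,1]$ and $\epsilon\in(0,1/2)$. Suppose a randomized method finds an $\epsilon$-stationary point with probability at least $1/2$ on every instance with scalar $y$, $f=y$, $G\le2$ and $D\le5$. Then it needs at least $(8\delta\epsilon)^{-(d-1)/2}-1$ convex solves.*

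*Proof.* Let $\alpha=2\delta\epsilon$, $C=B(0,1)$, $U(x)=[-2,2]$ and $z_1=(0,2)$. For a uniformly random unit vector $e$, define

$$v_e(x)=\max\{(1-\alpha)\|x\|,\ (1+\alpha)\langle e,x\rangle\},$$

$$g_e(z)=\max\{v_e(x),\ \|x\|+\delta(1-y)\}.$$

Taking $y=2$ shows that $v_e$ is the value function. The set $\mathcal F$ is given by $y\ge(\|x\|-v_e(x))/\delta$. Let

$$\mathcal K_e=\{x\ne0:(1+\alpha)\langle e,x\rangle\ge(1-\alpha)\|x\|\}.$$

Every $\epsilon$-stationary point has $x\in\mathcal K_e$. Indeed, if the constraint is slack, $y$ can be lowered directly. If it is tight and $0\ne x\notin\mathcal K_e$, move $x$ toward the origin along the constraint. If it is tight and $x=0$, move $x$ along $e$. In the last two cases $f$ decreases at rate $2\epsilon/\sqrt{1+4\epsilon^2}>\epsilon$.

Fix the random bits, and run the method for $N$ solves on the instance $g_0$ obtained by setting $e=0$. We have $g_e\ge g_0$ and $v_e\ge v_0$, with equality when $x\notin\mathcal K_e$. So an answer for $g_0$ with $x\notin\mathcal K_e$ is also the answer for $g_e$, and the solver may report the same subgradient.

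Success therefore requires $\mathcal K_e$ to contain one of $N+1$ points that do not depend on $e$: the $N$ answers and the output. The half-angle of $\mathcal K_e$ has sine at most $2\sqrt\alpha$. By Proposition 2.2, the success probability is at most $\frac12(N+1)(8\delta\epsilon)^{(d-1)/2}$. □

### 5.2. Approximate KKT points

Following the KKT system of [2], call $z\in\mathcal F$ an **$\epsilon$-KKT point** if there is $\lambda\ge0$ with $\lambda(g(z)-v(x)-\delta)=0$ and

$$\operatorname{dist}\big(0,\ \nabla f(z)+\lambda(\partial g(z)-\partial v(x)\times\{0\})+N_{\mathcal Z}(z)\big)\le\epsilon.$$

Here $N_{\mathcal Z}$ is the normal cone. This weaker condition accepts the origin in the previous example, but it is still expensive to meet.

**Theorem 5.2.** *For every large $J$ there are instances with $d=O(J^2)$, $\delta=1$, $f=y$, $D\le5$ and $G=O(J^{5/2})$ on which every randomized method needs $2^J$ convex solves to find a $(c/J)$-KKT point with probability $1/2$. Here $c>0$ is an absolute constant.*

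The construction hides random directions as in [20], and arranges them as a binary counter with geometric weights. Such counters also underlie the hardness of approximate equilibria in congestion games [21]. All implied constants below are absolute.

Fix smooth nonnegative functions on $[-2,2]$ as follows.

- $\chi$ is nondecreasing, equals $0$ up to $0.3$, and equals $1$ from $0.4$.
- $b$ is nonincreasing, has $b'=-1$ up to $0.2$, and vanishes from $0.3$.
- $q$ equals a constant $q_0\ge2$ up to $0.1$, has $q'<0$ on $(0.1,0.5)$, and vanishes from $0.5$. Also $q(0.4)\ge1$, and $q'\le-1-\max\chi'$ on $[0.2,0.4]$.

Let $M=q_0+2$ and $\beta=1/(4M)$. Let $\psi$ be a smooth function into $[0,1]$ that equals $1$ up to $\beta$ and vanishes from $2\beta$.

The variables are blocks $t_1,\dots,t_{2J+1}\in\mathbb R^n$, where $n$ is a large constant multiple of $J$. A **node** of height $l$ has its own independent, uniformly random unit vector $e$. It takes two inputs $X,Y$, which are functions of the lower blocks with values in $[0,1]$, and outputs

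$$\langle\!\langle X,Y\rangle\!\rangle=\frac{(1-\chi(a))X+\chi(a)Y+q(a)+b(a)\psi(X)/J}{M},\qquad a=\langle e,t_l\rangle.\tag{12}$$

The output again lies in $[0,1]$. Define

$$H_0=\langle\!\langle0,0\rangle\!\rangle,\qquad \tilde H_j=\langle\!\langle H_{j-1},H'_{j-1}\rangle\!\rangle,\qquad H_j=\langle\!\langle\tilde H_j,0\rangle\!\rangle,$$

where $H'_{j-1}$ is an independent copy of $H_{j-1}$. These nodes have heights $1$, $2j$ and $2j+1$.

The function $H=H_J$ has $I=3\cdot2^J-2$ nodes. Number them recursively, listing the first input, then the node itself, then the second input. The root is node $I$. Write $e_i$ and $a_i$ for the vector and inner product of node $i$. Let $H_{[k]}$ be obtained by replacing (12) with $(X+q_0)/M$ at every node $i>k$. Finally, put

$$r_l=M^{l-2J-1},\qquad\|t\|_*^2=\sum_l r_l\|t_l\|^2.$$

**Lemma 5.3.** *For large $J$, the following hold wherever all $\|t_l\|\le2$.*

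*(a) The second derivative of $H_{[k]}$ along $h$ has absolute value $O(J)\|h\|_*^2$.*

*(b) If node $k$ has height $l$, then $|H_{[k]}-H_{[k-1]}|=O(r_l)$.*

*(c) If $k\ge1$ and $a_i<0.1$ for all $i\ge k$, then $H=H_{[k]}$.*

*(d) If $a_I<0.1$, then some node $i$, of height $l$, has $a_i\le1/2$ and $\nabla_{t_l}H=-\gamma e_i$ with $\gamma=\Omega(r_l/J)$.*

*Proof.* The absolute partial derivatives of (12) in $X$ and $Y$ sum to at most $\mu=(1+O(1/J))/M$. All its first and second partial derivatives in $(a,X,Y)$ are $O(1)$. The same bounds hold at replaced nodes. Since $\mu^j=O(M^{-j})$ for $j\le2J+1$, part (b) follows.

(a) Let $A_l$ and $B_l$ be the largest absolute first and second derivatives along $h$ among nodes of height $l$. Then

$$A_l\le\mu A_{l-1}+O(\|h_l\|),\qquad B_l\le\mu B_{l-1}+O(A_{l-1}^2+\|h_l\|^2).$$

The first recursion and Cauchy–Schwarz give $r_lA_l^2=O(\|h\|_*^2)$. Summing the second gives $B_{2J+1}=O(J)\|h\|_*^2$.

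(c) We show that $H_{[i]}=H_{[i-1]}$ for each $i>k$. If node $i$ is a leaf, it lies in the second input of node $i-1$, where $\chi=0$. So it has no effect.

Otherwise node $i-1$ is the last node of the first input $X$ of node $i$. If $X$ is a copy of some $H_j$, node $i-1$ is its root, and $X\ge q_0/M\ge1/2$. If $X$ is a copy of some $\tilde H_j$, node $i-1$ is the root of its second input, which is therefore at least $1/2$. Then $X\ge1/(2M)$, because at every $a$ either $q\ge1$ or $\chi=1$. In both cases $\psi(X)=0$, so node $i$ equals $(X+q_0)/M$.

(d) We prove the corresponding statement, by induction on height, for every node whose output exceeds $\beta$. There are five cases.

- If $a\le0.2$ and $X>\beta$, the gradient in the lower blocks is that of $X$ times a factor at least $(1-O(1/J))/M$.
- If $a\le0.2$ and $X\le\beta$, the derivative in $a$ is at most $-1/(MJ)$.
- If $0.2\le a\le0.4$, the derivative in $a$ is at most $-1/M$.
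- If $a\ge0.4$ and $Y>\beta$, the gradient in the lower blocks is that of $Y$ divided by $M$.
- If $a\ge0.4$ and $Y\le\beta$, then $q(a)>\beta$. Hence $a<1/2$ and the derivative in $a$ is $-\Omega(1)$.

So each such node either supplies the required gradient or inherits it from an input. The inherited factors multiply to $\Omega(r_l)$. When $a_I<0.1$, the root has output at least $1/2>\beta$, which proves (d). □

*Proof of Theorem 5.2.* Use upper-level variables $x_l=r_lt_l$. Let $C$ be given by $\|t_l\|\le1$ for all $l$, and let $U(x)=[-1,2]$ and $z_1=(0,2)$. Define

$$v=J^2\|t\|_*^2,\qquad g=v+[H+1-y]_+,$$

and define $g_{[k]}$ in the same way from $H_{[k]}$. By Lemma 5.3(a), each $g_{[k]}-v/2$ is convex on a neighborhood of $\mathcal Z$, and $g=g_{[I]}$. The value function is $v$, whose gradient in $x_l$ is $2J^2t_l$. Thus $G=O(J^{5/2})$, and subgradients of $v$ reveal nothing about $H$. The set $\mathcal F$ is given by $y\ge H$.

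*Points with $a_I<0.1$ are not $(c/J)$-KKT.* If $y>H$, then $\lambda=0$ and the residual is at least $1$. If $y=H$, then $g-v=H+1-y$ nearby. Take the node given by Lemma 5.3(d), and move $x_l$ with velocity $e_i-t_l$. This direction is feasible for $C$, has norm at most $2$, and gives $\dot H\le-c_1/J$ for an absolute $c_1\in(0,1)$. Let $\dot y=-c_1/J$. Every KKT residual has inner product at most $-c_1/J$ with this direction, so its norm is at least $c_1/(3J)$. Take $c=c_1/4$.

*One node barely moves an answer in its own block.* Let $t$ and $t'$ be the answers to the same program for $g_{[k]}$ and $g_{[k-1]}$, where node $k$ has height $l$. We claim that

$$\|t_l-t'_l\|<0.05.\tag{13}$$

At the midpoint of the two answers, each function lies below the average of its endpoint values by at least $J^2\|t-t'\|_*^2/8$. If (13) fails, this exceeds the bound in Lemma 5.3(b) for large $J$. Then, under either function, the $g$-arguments at the midpoint are at most the averages of those in the two answers. By the convexity and monotonicity of $\Psi$, the midpoint has a strictly smaller key than the worse answer. This contradicts the optimality of that answer.

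*Each solve reveals at most one node.* Fix the random bits of a method that uses $N<I$ solves. Consider the run in which solve $k$ is answered using $g_{[k]}$. Its $k$th program depends only on $e_1,\dots,e_{k-1}$, and so does the answer $t'$ that $g_{[k-1]}$ would give. The actual answer $t$ depends only on $e_1,\dots,e_k$. The output is independent of $e_I$.

By Proposition 2.2, a vector of norm at most $1$ that is independent of $e_i$ has inner product at least $0.05$ with it with probability $2^{-\Omega(n)}$. Take a union bound over $O(I^2)$ such events and use (13). With probability at least $0.9$, every answer $k$ satisfies $a_i<0.1$ for all $i\ge k$, and the output satisfies $a_I<0.1$.

On this event, Lemma 5.3(c) shows that $g=g_{[k]}$ near answer $k$. Local minimizers of the key are global, so this run is the true run on $g$. Its output is not a $(c/J)$-KKT point. Since $I\ge2^J$, the theorem follows. □

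## 6. CONCLUSIONS

A bounded number of convex solves suffices for $\epsilon$-stationarity in nonsmooth DC and bilevel problems. In fixed dimension the optimal exponent is $(d-1)/2$, and in high dimension even approximate KKT points need superpolynomially many solves.

The upper bound assumes exact solves, as does [1], and its constants grow at least exponentially with $d$. Two questions remain open: i) whether the extra factor $\epsilon^{-2}$ for a nonconvex upper level must multiply the other term; and ii) what the optimal exponent is for KKT points in fixed dimension.

## 7. REFERENCES

[1] H. Shen, S. Paternain, G. Liu, R. Kompella, and T. Chen, "A method for bilevel optimization with convex lower-level problem," in *Proc. ICASSP*, 2024.

[2] J. J. Ye, X. Yuan, S. Zeng, and J. Zhang, "Difference of convex algorithms for bilevel programs with applications in hyperparameter selection," *Math. Program.*, 2023.

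[3] L. Gao, J. J. Ye, H. Yin, S. Zeng, and J. Zhang, "Value function based difference-of-convex algorithm for bilevel hyperparameter selection problems," in *Proc. ICML*, 2022.

[4] Z. Lu and S. Mei, "First-order penalty methods for bilevel optimization," *SIAM J. Optim.*, 2024.

[5] J. H. Alcantara, M. Inoue, and A. Takeda, "Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity," *arXiv:2609.39736*, 2026.

[6] O. A. Prokopyev and T. K. Ralphs, "On the complexity of finding locally optimal solutions in bilevel linear optimization," *Oper. Res.*, doi:10.1287/opre.2024.1411.

[7] N. Sugishita and M. Carvalho, "Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable," *arXiv:2510.21126*.

[8] J.-S. Pang, M. Razaviyayn, and A. Alvarado, "Computing B-stationary points of nonsmooth DC programs," *Math. Oper. Res.*, 2017.

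[9] A. Yurtsever and S. Sra, "CCCP is Frank-Wolfe in disguise," in *Proc. NeurIPS*, 2022.

[10] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, "Complexity of finding stationary points of nonconvex nonsmooth functions," in *Proc. ICML*, 2020.

[11] G. Kornowski and O. Shamir, "Oracle complexity in nonsmooth nonconvex optimization," *J. Mach. Learn. Res.*, 2022.

[12] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, 1993.

[13] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," in *Proc. COLT*, 2020.

[14] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," in *Proc. COLT*, 2023.

[15] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, 1974.

[16] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, 1974.

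[17] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.

[18] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, 1960.

[19] T. Bonnesen and W. Fenchel, *Theorie der konvexen Körper*, Springer, 1934.

[20] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[21] A. Skopalik and B. Vöcking, "Inapproximability of pure Nash equilibria," in *Proc. STOC*, 2008.
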